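# Sharp Constants for the Expected Error of Universal Bandwidth Selection by Randomized Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

The bandwidth of a kernel density estimator (KDE) can be chosen from the data so that, for every density, its expected $L^1$ error is asymptotically at most three times that of the best bandwidth. This theorem of Devroye and Lugosi leaves open how small the constant can be made. We show that the infimum, over all selectors and all nonnegative kernels, is $(3+\sqrt2)/2\approx2.207$ in every dimension. For each nonnegative kernel and each selector, a generic density forces at least this constant. To approach it we use a heavy-tailed kernel, give each bandwidth a bias score and a sparsity score, and minimize a randomly weighted sum of the two. The same arguments give the sharp constant for every moment of the error.

## 1 Introduction

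Choosing the bandwidth is the central problem in kernel density estimation. A selection rule is usually judged against an oracle, which knows the density and uses the bandwidth of smallest expected error. In the $L^2$ norm, cross-validation asymptotically matches the oracle for all bounded densities [12]. The $L^1$ norm applies to every density and controls the probabilities of all events, but it is much harder to optimize from data.

Devroye & Lugosi [5, 6], building on Yatracos [14], gave the first selectors with a universal $L^1$ guarantee. Under a regularity condition on the kernel, their expected error is asymptotically at most $3$ times that of the oracle for all densities; see also [4, 7]. We know of no published selector with a smaller universal constant, and of no published lower bound above $1$.

The corresponding question is settled for selection among $m$ arbitrary densities. There the constant $3$ is optimal for high-probability guarantees [2]. Randomization lowers the constant in expectation to $2$ when $m=2$ [10], but only to $3-2/m$ in general [1]. These results do not decide the bandwidth problem. Their lower bounds design the candidates freely, whereas KDEs are all smoothings of one sample, and their upper bounds tend to $3$ as the number of candidates grows.

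We prove a lower bound of $(3+\sqrt2)/2$ for every nonnegative kernel, including the Gaussian, Epanechnikov and uniform kernels. We then construct kernels and selectors that come arbitrarily close to it. Both bounds extend to higher moments. What we determine is the infimum over kernels, and we do not find the exact constant of any individual kernel. The longer proofs are deferred to the appendix.

## 2 Oracle Constants and a Lower Bound for Every Kernel

We write $\|\cdot\|$ for the $L^1$ norm, $|x|$ for the maximum norm on $\mathbb R^d$, and $g(A)=\int_Ag$. Let $Q(x,t)$ be the closed cube with center $x$ and side $t$, and let $U_t$ be the uniform density on $Q(0,t)$. A *kernel* is any probability density $K$, and $K_h=h^{-d}K(\cdot/h)$. Given iid samples $X_1,\dots,X_N$ from a density $f$, let
$$f_{N,h}=\frac1N\sum_{i=1}^NK_h(\cdot-X_i),\qquad R_N(f)=\inf_{h>0}\mathbb E\|f_{N,h}-f\|.$$
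A *selector* $H=(H_N)$ is a sequence of positive, measurable, possibly randomized functions of the sample. For $1\le p<\infty$ define
$$\mathcal C_p(K)=\inf_H\,\sup_f\,\limsup_{N\to\infty}\frac{\left(\mathbb E\|f_{N,H}-f\|^p\right)^{1/p}}{R_N(f)}.$$
The case $p=1$ is the criterion of [5].

Let $c_p$ be the smallest $c\ge2$ such that
$$\frac{c^p-1}{(1+1/t)^p-1}+\frac{c^p-2^p}{(2+t)^p-2^p}\ge1\qquad\text{for all }t>0.\tag{1}$$
For $p=1$ this reads $(c-1)t+(c-2)/t\ge1$, or $4(c-1)(c-2)\ge1$. Hence
$$c_1=\frac{3+\sqrt2}{2}.$$
In general $2<c_p\le(3+\sqrt5)/2$. Indeed, (1) fails at $c=2$ for small $t$, and at $c=(3+\sqrt5)/2$ one of its two terms is always at least $1$.

### 2.1 Hidden Contamination

A density can be split into a target and a contaminant in many ways. Vandermeulen & Scott [13, Proposition 1] use this fact to rule out universal decontamination. The next lemma turns each such splitting into a density on which a given selector behaves in nearly the same way, but suffers a different loss. It is a deterministic counterpart of the fine random perturbations in [1, 2, 3].

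**Lemma 1.** *Let $g$ be a density, $\eta\in(0,1/2)$, and $0\le(1-\eta)v\le g$. Fix $N$, $K$, $H$ and $p$. There are densities $F_k$ with $\limsup_k\|F_k-g\|\le2\|g-v\|$ and*
$$\liminf_k\mathbb E_{F_k}\|f_{N,H}-F_k\|^p\ge\mathbb E_g\big((1-2\eta)\|f_{N,H}-v\|+\|g-v\|\big)^p,$$
$$\limsup_kR_N(F_k)\le\inf_h\mathbb E_g\|f_{N,h}-v\|+\|g-v\|.$$

*Proof.* Write $g=(1-\eta)v+\eta v'$ with $v'\ge0$. Let $A_k$ be the set where the fractional part of $kx_1$ is below $\eta$. Let $F_k$ be $v'1_{A_k}+v1_{A_k^c}$ divided by its integral.

We have $1_{A_k}\to\eta$ weak-$*$ in $L^\infty$. So the normalizing integral tends to $1$, and $F_k^{\otimes N}\to g^{\otimes N}$ against all bounded measurable functions. Also, for each $q\in L^1$,
$$\|q-F_k\|\to\Phi(q):=(1-\eta)\|q-v\|+\eta\|q-v'\|.$$
Eventually $F_k\le2(v+v')$, so dominated convergence gives $\mathbb E_{F_k}\|f_{N,H}-F_k\|^p\to\mathbb E_g\Phi(f_{N,H})^p$. This applies in particular to constant $H$ and $p=1$. Since $\eta\|v'-v\|=\|g-v\|$,
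$$(1-2\eta)\|q-v\|+\|g-v\|\le\Phi(q)\le\|q-v\|+\|g-v\|.$$
All three claims follow. ∎

**Theorem 1.** *For every kernel $K$, selector $H$ and $p\ge1$, the densities satisfying*
$$\limsup_{N\to\infty}\frac{(\mathbb E\|f_{N,H}-f\|^p)^{1/p}}{R_N(f)}\ge c_p$$
*contain a dense $G_\delta$ subset of the space of densities with the $L^1$ metric. In particular $\mathcal C_p(K)\ge c_p$.*

The hard density contains narrow bumps, which large bandwidths destroy, and a thinly spread component, which small bandwidths miss. Let $t$ be the mass of the second divided by the mass of the first. One use of Lemma 1 gives the error ratios $1$ for the best small bandwidth and $1+1/t$ for large ones. Another gives $2+t$ for small bandwidths and $2$ on average for large ones. Condition (1) expresses the best way to hedge between these cases.

### 2.2 Randomized Balancing

The same hedge works for any number of candidates, provided each can be summarized by two scores. Let $\Theta$ be a random variable with
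$$\mathbb P(\Theta\le t)=\min\left\{1,\frac{c_p^p-1}{(1+1/t)^p-1}\right\},\qquad t>0.$$
For $p=1$ it is uniform on $[0,2\sqrt2-2]$.

**Lemma 2.** *Let $(B_h,W_h)$ be finitely many points of $[0,\infty)^2$, and let $H$ minimize $\Theta B_h+W_h$. For every index $s$ and every positive $e\ge B_s+W_s$,*
$$\mathbb E\big(e+\max\{B_s,B_H\}+(W_H-W_s)_+\big)^p\le(c_pe)^p.$$

It remains to compute scores from the data for which this expression bounds the error of a KDE.

## 3 Randomly Balanced Bandwidth Selector

Fix a small $\alpha>0$ and put $\varepsilon=\sqrt\alpha$. We use the bounded, symmetric kernel
$$K(x)=\frac{\alpha}{d+\alpha}\max\{1,2|x|\}^{-d-\alpha}.\tag{2}$$
It is a scale mixture of box kernels:
$$K_a=\int U_t\,d\nu_a(t),\qquad d\nu_a(t)=\alpha a^\alpha t^{-\alpha-1}1_{\{t>a\}}\,dt.$$

Hold out $n'=\lceil\varepsilon N\rceil$ samples $X'_j$, and call the other $n=N-n'$ the training samples. Let $n_t(x)$ and $n'_t(x)$ count the training and held-out samples in $Q(x,t)$. Let $q_a=f_{n,a}$ be the training KDE and $\rho_a=\frac12\|q_a-f\|$ its error. The candidate bandwidths are
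$$\mathcal H=\{\exp(j\varepsilon^{-3/2}):j\in\mathbb Z\}\cap[n^{-2},n].$$
For $a<b$ put $\theta=(a/b)^\alpha$ and
$$D_{ab}=\tfrac12\|q_a-q_b\|,\qquad\widehat V_a=\frac1{na^d}\int\sqrt{n_a(x)}\,dx,\qquad\ell_a=\frac{\varepsilon^2e^{-1/\varepsilon}}{na^d}.$$
Let $w_{ab}$ be the function $1-\varepsilon\log(q_b/\ell_a)$ clipped to $[0,1]$. It marks the region where $q_b$ is far below one sample per cube of side $a$. Put $\chi_{ab}=w_{ab}1_{\{q_b>q_a\}}$.

We need to measure the mass lying in cubes whose expected count is much less than one. For this we extrapolate from observed counts, in the manner of Good & Toulmin [9]. Let $\sigma$ equal $1$ on $[0,\varepsilon^2]$, vanish on $[2\varepsilon^2,\infty)$, and be linear in between. It is classical that polynomial multiples of $e^{-z/2}$ are dense in $C_0[0,\infty)$. So there is a finitely supported sequence $\gamma(0),\gamma(1),\dots$ with
$$\Big|\sum_j\gamma(j)\frac{e^{-z}z^j}{j!}-\sigma(z)\Big|\le\varepsilon^2e^{-z/2},\qquad z\ge0.\tag{3}$$
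Define
$$\widehat M_a=\Big(\int\frac1{n'}\sum_j\gamma\big(n'_t(X'_j)-1\big)\,d\nu_a(t)\Big)_+,$$
$$\widehat Y_{ab}=\frac1{n'}\sum_j\chi_{ab}(X'_j)\,\gamma\big(n'_a(X'_j)-1\big)-\int\chi_{ab}(x)q_a(x)\,\gamma(n'_a(x))\,dx.$$
The first statistic estimates the mass that $q_a$ wastes around isolated samples. The second estimates the mass that $q_a$ lacks in sparse regions where $q_b$ supplies more. We combine them as
$$W_{ab}=\min\{\widehat M_a,\ \widehat Y_{ab}+\theta\widehat M_b\},\qquad B_{ab}=D_{ab}+\theta\widehat M_b-W_{ab}.$$

These two numbers are lower bounds on separate parts of the error. They are also upper bounds on differences of errors.

**Proposition 1.** *There is a constant $C_1$, depending only on $d$, such that the following holds for small $\alpha$, every $f$ and all large $N$. Each error splits into nonnegative parts, $\rho_h=\rho_h^{\rm de}+\rho_h^{\rm sp}$. With probability at least $1-e^{-n^{1/4}}$, all $a<b$ in $\mathcal H$ satisfy*
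$$B_{ab}\le\rho_b^{\rm de}+E_{ab},\qquad W_{ab}\le\rho_a^{\rm sp}+E_{ab},$$
$$\rho_b-\rho_a\le B_{ab}+E_{ab},\qquad\rho_a-\rho_b\le B_{ab}+W_{ab}-\widehat M_b+E_{ab},$$
*where $E_{ab}=C_1\varepsilon(\rho_a+\rho_b+\widehat V_a)$.*

As in Goldenshluger & Lepski [8], we turn pairwise comparisons into scores by taking penalized maxima. With $P_{ab}=C_1\varepsilon(D_{ab}+\widehat V_a)$, let
$$B_h=\max_{a<h}(B_{ah}-P_{ah})_+,\qquad W_h=\max_{b>h}(W_{hb}-P_{hb})_++3C_1\varepsilon\widehat V_h.$$
The maxima run over $\mathcal H$, and an empty maximum is zero. The selector is
$$H=\arg\min_{h\in\mathcal H}\ (\Theta B_h+W_h),$$
with $\Theta$ independent of the data and ties going to the smallest $h$. The final estimate $f_{N,H}$ uses all $N$ samples.

### 3.1 Optimality

**Theorem 2.** *There are $\alpha_d,C_d>0$ such that, for $\alpha\le\alpha_d$ and $p\ge1$, the kernel (2) and the selector above satisfy*
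$$\limsup_{N\to\infty}\frac{(\mathbb E\|f_{N,H}-f\|^p)^{1/p}}{R_N(f)}\le c_p+C_d\alpha^{1/4}$$
*for every density $f$ on $\mathbb R^d$.*

The oracle here ranges over all $h>0$. Letting $\alpha\to0$ and applying Theorem 1 gives our main conclusion.

**Corollary 1.** *For every $d\ge1$ and $p\ge1$, $\inf_K\mathcal C_p(K)=c_p$. In particular,*
$$\inf_K\mathcal C_1(K)=\frac{3+\sqrt2}{2}.$$

No external randomness is needed. The scores are symmetric in the held-out samples, so the ordering of their first coordinates is a uniform permutation independent of the scores. Use it to pick one of $n'!$ equally spaced quantiles of $\Theta$. Each bandwidth is chosen on an interval of values of $\Theta$, so its probability changes by at most $2/n'!$, which is negligible.

## 4 Conclusion

The best universal constant for the expected $L^1$ error of a KDE with a nonnegative kernel and a data-driven bandwidth is $(3+\sqrt2)/2$, in the sense of an infimum over kernels. The lower bound applies to all such kernels. The kernels that approach it have very heavy tails and converge slowly, so they establish sharpness and are not a practical recommendation. Whether a standard kernel such as the Gaussian attains the same constant remains open.

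## Appendix

### Proofs

**Proof of Theorem 1.** Fix $c\in[2,c_p)$ and a $t$ for which (1) fails. Let $\mathcal O_{N_0}$ be the set of densities such that $(\mathbb E\|f_{N,H}-f\|^p)^{1/p}>cR_N(f)$ for some $N\ge N_0$. For fixed $N$ both sides are continuous in $f$, because $\|f^{\otimes N}-\tilde f^{\otimes N}\|\le N\|f-\tilde f\|$. Thus $\mathcal O_{N_0}$ is open. By Baire's theorem, applied over all $N_0$ and a sequence $c\uparrow c_p$, it suffices to show that it is dense.

Let $g_0$ be a bounded, compactly supported density that equals its supremum on some cube $Q_0$. Such densities are dense. Fix a small $\eta$ and let $J=\lceil1/\eta\rceil$. Constants in $O(\eta)$ depend only on $t$ and $p$.

*Construction.* We make the following choices in order.

1. Take a bounded density $K'$ supported in $\{1/A\le|x|\le A\}$, for some $A>1$, with $\|K-K'\|\le\eta$. Divide $Q_0$ into $k^d$ cubes of side $z$, and let $\xi$ be the uniform distribution on their centers. For $1\le j\le J$ put $h_j=z(4A^2)^{-j}$ and $\beta_j=\xi*K'_{h_j}$. The $\beta_j$ have disjoint compact supports in the interior of $Q_0$ that avoid the centers. They are bounded uniformly in $k$.

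2. Take $\delta>0$ so small that $\delta\beta_j\le\eta(1-\delta-t\delta)g_0$ for all $j$ and $k$. Then fix $k$ so large that $\|K_{h_j}*g_0-g_0\|\le\eta\delta$ for all $j$.

3. Take $A'$ such that $K''=K1_{\{K\le A',\,|x|\le A'\}}$ has mass at least $1-\eta\delta$. Take $\lambda>0$ with $(\lambda A'/h_J^d)^{1/2}\le\eta\delta$, and then $h_0>0$ with $(2A'h_0)^d\le\eta\lambda$.

4. Put $\beta_0=\xi*U_r$. Here $r$ is so small that the support of $\xi*U_{2r}$ avoids those of $\beta_1,\dots,\beta_J$, that $\|K_{h_j}*U_r-K_{h_j}\|\le\eta$ for $j\ge1$, and that $K$ gives mass at most $\eta$ to every set of volume at most $k^d(2r/h_0)^d$.

Let $G_N$ be the uniform density on a cube of volume $N\lambda$ disjoint from the support of $g_0$. Define
$$g=(1-\delta-t\delta)g_0+t\delta G_N+\delta\beta_0,$$
$$v_0=g-t\delta G_N,\qquad v_j=g-\delta\beta_0+\delta\beta_j\quad(j\ge1).$$
By step 2, each $v_j$ satisfies the hypothesis of Lemma 1. We have $\|g-v_0\|=t\delta$, and $\|g-v_j\|=2\delta$ for $j\ge1$. From now on $N$ is large and the samples come from $g$.

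*The oracle.* For $j\ge1$, the variance bound and Cauchy–Schwarz give
$$\mathbb E\|f_{N,h_j}-K_{h_j}*g\|\le2\eta\delta+\Big(\frac{A'\operatorname{vol}(\operatorname{supp}K''_{h_j}*g)}{Nh_j^d}\Big)^{1/2}\le4\eta\delta.$$
Since $\|K_{h_j}*G_N-G_N\|\to0$, steps 1, 2 and 4 give $\|K_{h_j}*g-v_j\|\le4\eta\delta$.

For $j=0$, note that $v_0$ does not depend on $N$. For fixed $h$, the part of $f_{N,h}$ built from samples outside the support of $G_N$ converges in mean $L^1$ distance to $K_h*v_0$. The other part has expected mass $t\delta$. Taking $h$ small, we conclude that
$$\inf_h\mathbb E\|f_{N,h}-v_j\|+\|g-v_j\|\le\begin{cases}2\delta(t+O(\eta)),&j=0,\\2\delta(1+O(\eta)),&j\ge1.\end{cases}\tag{4}$$

*The selector.* Choose Lipschitz functions $\varphi_0,\dots,\varphi_J$ with values in $[0,1]$ and disjoint supports in $Q_0$. We require that $\varphi_j=1$ on the support of $\beta_j$, and that the support of $\varphi_0$ have volume at most $k^d(2r)^d$.

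The functions $x\mapsto\int\varphi_j(y)K_h(y-x)\,dy$, $h>0$, are uniformly Lipschitz. They also vanish uniformly at infinity: for large $h$ they are uniformly small, and for bounded $h$ we use the tightness of $K$. They therefore form a totally bounded set in the supremum norm. Hence $\sup_h|\int\varphi_j(f_{N,h}-K_h*g)|\to0$ in probability, even though $g$ depends on $N$.

The function $g-\delta\beta_0$ equals its supremum on $Q_0$, so convolution cannot increase it there. Thus, with probability tending to one, for all $h$ and $j$,
$$\int\varphi_j(v_j-f_{N,h})\ge\delta\Big(1-\eta-\int\varphi_j\,(K_h*\beta_0)\Big).$$
The integrals on the right sum to at most $1$ over $j$. By step 4, the one with $j=0$ is at most $\eta$ when $h>h_0$.

If $h\le h_0$, then $f_{N,h}$ puts mass at least $1-\eta\delta$ on a set of volume at most $\eta N\lambda$. In that case, for $j\ge1$, the integral of $(v_j-f_{N,h})_+$ over the support of $G_N$ is at least $t\delta(1-\eta)-\eta\delta$.

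Put $L_j(h)=(1-2\eta)\|f_{N,h}-v_j\|+\|g-v_j\|$. The identity $\|q-v\|=2\int(v-q)_++\int(q-v)$ now gives, for all $h$,
$$L_0(h)\ge2\delta\big(t+1_{\{h>h_0\}}-O(\eta)\big),\qquad\frac1J\sum_{j=1}^JL_j(h)\ge2\delta\big(2+t1_{\{h\le h_0\}}-O(\eta)\big).\tag{5}$$

*Conclusion.* The densities supplied by Lemma 1 are eventually within $10(1+t)\delta$ of $g_0$. Suppose this neighborhood misses $\mathcal O_{N_0}$, and let $\zeta=\mathbb P_g(H>h_0)$. Lemma 1, (4), (5) and Jensen's inequality over $j$ yield
$$(1-\zeta)+\zeta(1+1/t)^p\le c^p+O(\eta),\qquad\zeta2^p+(1-\zeta)(2+t)^p\le c^p+O(\eta).$$
So the two terms of (1) are at least $\zeta-O(\eta)$ and $1-\zeta-O(\eta)$. For small $\eta$ this contradicts the choice of $t$. As $\delta$ can be arbitrarily small, $\mathcal O_{N_0}$ is dense. ∎

**Proof of Lemma 2.** The definition of $\Theta$ and (1) give, for all $t>0$,
$$\mathbb E\big(1+t^{-1}1_{\{\Theta<t\}}\big)^p\le c_p^p,\qquad\mathbb E\big(2+t1_{\{\Theta>t\}}\big)^p\le c_p^p.\tag{6}$$
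Consider the lower left boundary of the convex hull of the points, with $B$ on the horizontal axis. Let its edges have slopes $-t_i<0$. Almost surely $(B_H,W_H)$ is the vertex separating the edges with $t_i>\Theta$ from those with $t_i<\Theta$.

Let $x_i$ be the height of the part of edge $i$ to the right of $B_s$. Let $y_i$ be the width of its part above $W_s$. The point $(B_s,W_s)$ lies in the hull, so $\sum x_i\le W_s$ and $\sum y_i\le B_s$. Moreover,
$$(B_H-B_s)_+=\sum_ix_it_i^{-1}1_{\{\Theta<t_i\}},\qquad(W_H-W_s)_+=\sum_iy_it_i1_{\{\Theta>t_i\}}.$$
The random variable in the lemma therefore equals
$$\sum_ix_i\big(1+t_i^{-1}1_{\{\Theta<t_i\}}\big)+\sum_iy_i\big(2+t_i1_{\{\Theta>t_i\}}\big)+2\Big(B_s-\sum_iy_i\Big)+\Big(e-B_s-\sum_ix_i\Big).$$
This combines the variables in (6) and the constants $2$ and $1$, with nonnegative weights summing to $e$. Minkowski's inequality finishes the proof. ∎

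From here on $K$ is the kernel (2). The letter $C$ denotes constants depending only on $d$, and $\alpha$ is small in terms of $d$. Let $\mu$ be the empirical measure of the training samples, and put
$$u_t=U_t*\mu,\qquad\bar u_t=U_t*f,\qquad r_a=\mathbb E\rho_a,\qquad r_*=\inf_ar_a,$$
$$\psi_a(y)=\min\big\{y,\sqrt{y/(na^d)}\big\},\qquad V_a=\int\psi_a(\bar u_a).$$
The function $\psi_a$ is increasing, concave, subadditive and $1$-Lipschitz. Jensen's inequality gives $\|K_a*f-f\|\le2r_a$. Directly from (2), for $a<b$,
$$q_a=\int_a^bu_t\,d\nu_a(t)+\theta q_b,\qquad0<q_b(x)\le Cq_b(y)\ \text{ if }|x-y|\le b.\tag{7}$$

**Lemma 3.** *Let $a\le t\le b$. Then*

1. $V_a/\sqrt2\le\mathbb E\widehat V_a\le V_a$, $\;V_t\le CV_a$, *and* $\mathbb E\|u_t-\bar u_t\|\le CV_a$;
2. $\int f(x)\min\{1,(nf(Q(x,a)))^{-1/2}\}\,dx\le CV_a$;
3. $\int\psi_a(q_b)\le V_a+2\rho_b$;
4. $\|U_t*K_b*f-K_b*f\|\le C\alpha r_b$ *and* $\mathbb E\|U_t*q_b-q_b\|\le C\alpha(r_b+V_a)$. *Consequently* $\mathbb E\|\bar u_t-q_b\|\le C(r_b+V_a)$.

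*Proof.* (1) Let $Z$ be binomial with mean $\lambda$. Then $\mathbb E\sqrt Z\le\min\{\lambda,\sqrt\lambda\}$, and Hölder's inequality gives $\mathbb E\sqrt Z\ge\lambda^{3/2}/(\mathbb EZ^2)^{1/2}\ge\lambda/\sqrt{1+\lambda}$. This proves the first claim. The second follows by covering a cube of side $t$ with $C(t/a)^d$ cubes of side $a$ and using subadditivity.

Next suppose that $|k|\le A$ and that $k$ is supported on $J$ cubes of side $a$. Split $k$ into $J$ pieces, and bound the fluctuation of each piece both by twice its absolute mean and by its standard deviation. This gives
$$\mathbb E\|k*(\mu-f)\|\le2AJa^dV_a,\tag{8}$$
which implies the third claim.

(2) If $y\in Q(x,a/2)$ then $Q(y,a/2)\subset Q(x,a)$. Averaging over such $y$ and exchanging integrals bounds the left side by
$$(2/a)^d\int\min\Big\{f(Q(y,a/2)),\sqrt{f(Q(y,a/2))/n}\Big\}\,dy\le2^dV_a.$$

(3) By concavity and the Lipschitz property, $\int\psi_a(q_b)\le\int\psi_a(U_a*q_b)\le V_a+\|q_b-f\|$.

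(4) For $z\ge b$, the function $k_z=U_t*U_z-U_z$ is bounded by $z^{-d}$. It is supported within distance $b/2$ of the boundary of $Q(0,z)$, a region covered by $Cz^{d-1}b/a^d$ cubes of side $a$. Thus $\|k_z\|\le Cb/z$, and (8) gives $\mathbb E\|k_z*(\mu-f)\|\le CV_ab/z$.

Write $Tg=U_t*g-g$. Since $\int(b/z)\,d\nu_b(z)\le\alpha$, we obtain $\mathbb E\|T(q_b-K_b*f)\|\le C\alpha V_a$.

The convolution power $K_b^{*j}$ is a mixture of convolutions containing a factor $U_z$, where $z$ is the largest of $j$ independent draws from $\nu_b$. The distribution functions of these maxima sum to
$$\sum_{j\ge1}(1-(b/z)^\alpha)^j=(z/b)^\alpha-1.$$
Hence
$$\sum_{j\ge1}\|TK_b^{*j}\|\le C\int_b^\infty\frac bz\,d\big((z/b)^\alpha\big)\le C\alpha.$$
Telescoping gives $T(K_b*f)=\sum_{j\ge1}(TK_b^{*j})*(f-K_b*f)$, whose norm is at most $C\alpha r_b$. Finally, $\|\bar u_t-q_b\|\le2\rho_b+\|Tq_b\|$. ∎

**Lemma 4.** *For each $f$ there is $\kappa>0$ such that, for large $n$, we have $r_*\ge\kappa n^{-1/4}$ and some deterministic $s\in\mathcal H$ satisfies*
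$$r_s\le(1+C\sqrt\varepsilon)r_*,\qquad V_s\le Cr_*/\sqrt\varepsilon.$$

*Proof.* Take $a$ with $r_a\le r_*+1/n$. The $L^1$ consistency of KDEs gives $r_a\to0$. Choose a frequency $(\omega,0,\dots,0)$, $\omega>0$, at which the Fourier transform of $f$ has modulus $A>0$. Then
$$2r_a\ge\|K_a*f-f\|\ge A\int\Big(1-\frac{\sin(t\omega/2)}{t\omega/2}\Big)d\nu_a(t)\ge\frac A2\min\{1,(a\omega/4)^\alpha\}.$$
So $a\le1$ eventually.

If $a<n^{-2}$, then $q_a$ has mass at least $1-n^{-\alpha/2}$ on $n$ cubes of side $n^{-3/2}$. Their total volume tends to zero, which would force $r_a\to1$. Thus $a\ge n^{-2}$ eventually. The lower bound on $r_*$ follows for $\alpha\le1/8$.

Choose $s\in\mathcal H$ with $\sqrt\varepsilon\le\alpha\log(s/a)\le2\sqrt\varepsilon$, and let $\theta=(a/s)^\alpha$. By (2),
$$\theta K_s=\min\{K_a,\theta K_s(0)\}.$$
Suppose a random variable $Y'$ is the minimum of a bounded $Y$ and a constant. Then $\mathbb E\phi(Y'-\mathbb EY')\le\mathbb E\phi(Y-\mathbb EY)$ for convex $\phi$. This follows from the tangent inequality, because $\phi'(Y'-\mathbb EY')$ and $Y-Y'$ are nondecreasing in $Y$ and so have nonnegative covariance. Applying this at each $x$, one sample at a time, gives
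$$\mathbb E\|K_a*f-f+\theta(q_s-K_s*f)\|\le2r_a.$$
The function inside the norm is $\theta(q_s-f)+\int_a^s(\bar u_t-f)\,d\nu_a(t)$. By Lemma 3(4), $\|\bar u_t-f\|\le4r_s+C\alpha r_s$ for $t\le s$. Hence $\theta r_s\le r_a+C(1-\theta)r_s$, which proves the bound on $r_s$.

For $V_s$ we use the Marcinkiewicz–Zygmund inequality: $\mathbb E(\sum Y_i^2)^{1/2}\le C\,\mathbb E|\sum Y_i|$ for independent centered $Y_i$. Since $\mathbb E\|q_a-K_a*f\|\le4r_a$, it gives
$$\begin{aligned}Cr_a+n^{-1/2}&\ge\frac1n\mathbb E\int\Big(\sum_iK_a(x-X_i)^2\Big)^{1/2}dx\\&\ge\frac{1-\theta}{n}\,\mathbb E\sum_in_{2s}(X_i)^{-1/2}\\&\ge\frac{1-\theta}{ns^d}\,\mathbb E\int\frac{n_s}{\sqrt{n_{3s}}},\end{aligned}$$
with $0/0=0$. The term $n^{-1/2}$ accounts for centering. The second line uses Cauchy–Schwarz over the samples in $Q(x,s)$, together with $K_a(Q(0,s))\ge1-\theta$. The third uses $Q(X_i,2s)\subset Q(x,3s)$ for $X_i\in Q(x,s)$.

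Since $\int\sqrt{n_{3s}}\le3^d\int\sqrt{n_s}$, Cauchy–Schwarz also gives $\int n_s/\sqrt{n_{3s}}\ge3^{-d}\int\sqrt{n_s}$. Lemma 3(1) and $1-\theta\ge\sqrt\varepsilon/2$ complete the proof. ∎

We next separate sparse from dense regions. Fix $\tau\in[\varepsilon/2,2\varepsilon]$ and define
$$S_t=\{x:nf(Q(x,t))\le\tau\},\qquad m_t=f(S_t),\qquad M_a=\int m_t\,d\nu_a(t),$$
$$\rho_b^{\rm sp}=\int_{S_b}(f-q_b)_+,\qquad\rho_b^{\rm de}=\int_{S_b^c}(f-q_b)_+,\qquad Y_{ab}=\int_{S_a}\chi_{ab}(f-q_a).$$
The sets $S_t$ decrease with $t$, and $m_a\le CV_a$ by Lemma 3(2). We will average over $\tau$ at the end.

Call a statistic *stable* if changing one sample changes it by $O(1/n)$, with a constant depending only on $d$ and $\alpha$. Given $a<b$, write $X\preceq X'$ if $X-X'$ is almost surely bounded above by a stable statistic with mean at most $C\varepsilon(r_b+V_a)$. Such inequalities can be added and averaged over a parameter. The statistics $\rho_b$, $\widehat V_a$ and all the random norms in Lemma 3 are stable.

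Define $\Lambda$ by $\Lambda^d=\varepsilon^{-4}e^{1/\varepsilon}$. Distinct points of $\mathcal H$ differ by a factor of at least $\Lambda$. We also have
$$\nu_a([a,\Lambda a])\le\alpha\log\Lambda\le5\varepsilon,\qquad\frac1{nt^d}\le\varepsilon^2\ell_a\quad(t\ge\Lambda a).\tag{9}$$
Since $\psi_a(y)=y$ for $y\le\ell_a$, Lemma 3(3) gives, for $b\ge\Lambda a$ and $A\ge1$,
$$\frac{\operatorname{vol}\{q_b>\ell_a/A\}}{nb^d}\le A\varepsilon^2(V_a+2\rho_b).\tag{10}$$

**Lemma 5.** *Let $b\ge\Lambda a$. Let $\pi$ be a deterministic nonzero measure on $[a,b]$ with mass at most $1$ and $\pi([a,\Lambda a))\le5\varepsilon$. Put*
$$v=q_b+\int(u_t-q_b)\,d\pi(t),\qquad\chi=w_{ab}1_{S_a}1_{\{q_b>v\}}.$$
*Then*
$$\int(q_b-v)_+\preceq\rho_b^{\rm de}+\int\chi(f-v).$$

*Proof.* Write $w=w_{ab}$ and $\ell=\ell_a$. We first show that sampling noise is negligible where $w<1$, in the sense that
$$\int\Big(\int_{\{q_b>\ell\}}|u_t-\bar u_t|\Big)d\pi(t)\preceq0.\tag{11}$$
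The range $t<\Lambda a$ is handled by Lemma 3(1) and the assumption on $\pi$.

For $t\ge\Lambda a$, let $\omega(y)=\sqrt{\ell\max\{\ell,y\}}$. This function is $1$-Lipschitz. It satisfies $\omega(y)\le\psi_a(y)$ for $y\ge\ell$, and $\ell y/\omega(y)\le\psi_a(y)$ for all $y\ge0$. The inner integral in (11) is therefore at most
$$\varepsilon\Big(\int\psi_a(q_b)+\|\bar u_t-q_b\|\Big)+\int\big(|u_t-\bar u_t|-\varepsilon\omega(\bar u_t)\big)_+.$$
The first term is $\preceq0$ by Lemma 3. The second is stable. Using $\operatorname{Var}u_t\le\bar u_t/(nt^d)$ and (9), its mean is at most
$$\int\frac{\operatorname{Var}u_t}{\varepsilon\,\omega(\bar u_t)}\le\varepsilon\int\psi_a(\bar u_t)\le\varepsilon\,\mathbb E\Big(\int\psi_a(q_b)+\|\bar u_t-q_b\|\Big)\le C\varepsilon(r_b+V_a).$$
This proves (11).

Pointwise,
$$(q_b-u_t)_+\le U_t*(q_b-f)_++|q_b-U_t*q_b|+|u_t-\bar u_t|.$$
By (7), $|U_t*w-w|\le C\varepsilon$ for $t\le b$. Together with (11) and Lemma 3(4), this gives
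$$\int(1-w)(q_b-v)_+\preceq\int(1-w)(q_b-f)_+.\tag{12}$$

On $S_a^c\cap\{w>0\}$ we have $q_b\le\varepsilon^2/(na^d)\le2\varepsilon\bar u_a$, and hence $q_b\le4\varepsilon|\bar u_a-q_b|$. Since $v\ge0$, it follows that
$$\int w(q_b-v)_+\preceq\int\chi(q_b-v).\tag{13}$$
Add (12), (13) and the identity $0=\int(f-q_b)$. As $0\le\chi\le w$, we obtain
$$\begin{aligned}\int(q_b-v)_+-\int\chi(f-v)&\preceq\int(1-w)(f-q_b)_++\int(w-\chi)(f-q_b)\\&\le\int(1-\chi)(f-q_b)_+\\&\le\rho_b^{\rm de}+f(S_b\cap\{\chi<1\}).\end{aligned}$$

It remains to bound the last term. Where $u_b=0$ we have $v<q_b$. So $S_b\cap\{\chi<1\}$ is contained in $\{u_b>0\}\cup\{q_b>\ell\}$.

Any cube of side $b/2$ that meets $S_b$ has $f$-mass at most $\tau/n$. Hence $f(S_b\cap\{u_b>0\})$ is stable, and a union bound shows that its mean is at most $\tau m_b$.

Finally, tile $\mathbb R^d$ by cubes of side $b/2$. By (7), those meeting $\{q_b>\ell\}$ lie in $\{q_b>\ell/C\}$. Counting them with (10) gives $f(S_b\cap\{q_b>\ell\})\preceq0$. ∎

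**Proof of Proposition 1.** Fix $a<b$ in $\mathcal H$ and write $D=D_{ab}$. We first prove five inequalities:
$$D-Y_{ab}\preceq\rho_b^{\rm de},\tag{14}$$
$$D-M_a+\theta M_b\preceq\rho_b^{\rm de},\tag{15}$$
$$\rho_b-\rho_a\preceq D-M_a+\theta M_b,\tag{16}$$
$$\rho_a-\rho_b\preceq D-(1-\theta)M_b,\tag{17}$$
$$Y_{ab}+\theta M_b\preceq\rho_a^{\rm sp}.\tag{18}$$

*Inequalities (14) and (15).* The first is Lemma 5 with $\pi$ the restriction of $\nu_a$ to $[a,b]$, for which $v=q_a$.

For the second, (7) gives $D\le\int_a^b\big(\int(q_b-u_t)_+\big)d\nu_a(t)$. The range $t<\Lambda a$ contributes $\preceq0$ by (9) and Lemma 3. For $t\ge\Lambda a$, apply Lemma 5 to the pair $(t/\Lambda,b)$, with $\pi$ the point mass at $t$. Since $V_{t/\Lambda}\le CV_a$, this gives
$$\int(q_b-u_t)_+\preceq\rho_b^{\rm de}+m_{t/\Lambda}.$$
A change of variables shows that $\int_{\Lambda a}^bm_{t/\Lambda}\,d\nu_a\le\int_a^bm_t\,d\nu_a=M_a-\theta M_b$. This proves (15).

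*Isolated samples.* Call $X_i$ *$t$-isolated* if $X_i\in S_{2t}$ and $Q(X_i,2t)$ contains no other training sample. Let $T_i$ be the supremum of such $t$. Let $I_t$ be the fraction of training samples that are $t$-isolated.

A cube of side $t$ contains at most one $t$-isolated sample, so $I_t$ is stable. Its mean lies between $(1-\tau)m_{2t}$ and $m_{2t}$. Since $d\nu_a\le\alpha\,dt/t$, we have $\int(m_t-m_{2t})\,d\nu_a\le\alpha m_a$, and likewise for $\nu_b$. Therefore
$$M_a-\theta M_b\preceq\int_a^bI_t\,d\nu_a,\qquad M_b\preceq\int I_t\,d\nu_b,\qquad\varepsilon I_a\preceq0.\tag{19}$$
The cubes $Q(X_i,T_i)$ have disjoint interiors, and each has $f$-mass at most $\tau/n$.

We will also use the following inequality for nonnegative numbers:
$$(f-y)_+-(f-z)_+\le(z-y)_+-(z-y-f)_+.\tag{20}$$

*Inequality (16).* For each $i$ with $T_i>a$, put
$$Q_i=Q(X_i,T_i\wedge b),\qquad k_i=\frac1n\int_a^{T_i\wedge b}U_t(\cdot-X_i)\,d\nu_a(t).$$
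Then $k_i\le q_a$, the function $k_i$ is supported on $Q_i$, and $\sum_i\int k_i=\int_a^bI_t\,d\nu_a$.

We have $k_i(x)\le\alpha/(n(2|x-X_i|)^d)$. By (7), $q_b$ varies by at most a constant factor on $Q_i$. Hence
$$\int_{Q_i}\min\{k_i,q_b\}\le\int_{Q_i}\sqrt{k_iq_b}\le C\sqrt{\alpha q_b(Q_i)/n}\le C\varepsilon\big(n^{-1}+q_b(Q_i)\big).$$
Since $\sum_if(Q_i)\le\tau I_a$ and $\sum_iq_b(Q_i)\le\tau I_a+\rho_b$, we obtain
$$\int(q_a-q_b-f)_+\ge\int_a^bI_t\,d\nu_a-C\varepsilon(I_a+\rho_b).$$
Now (16) follows from (19) and (20).

*Inequalities (17) and (18).* Let
$$Z=\{q_b\le\ell_a\}\cap\bigcup_{i:\,T_i>b}\big(Q(X_i,T_i)\setminus Q(X_i,b)\big).$$
If $x$ lies in the $i$th part of $Z$, then $Q(x,b)\subset Q(X_i,T_i+b)$ and $X_i\notin Q(x,b)$. It follows that $x\in S_b\subset S_a$ and $u_b(x)=0$. So on $Z$ we have $q_a=\theta q_b$ and $\chi_{ab}=1$. Also $f(Z)\le\tau I_a\preceq0$.

Keep only the contribution of $X_i$ to $q_b$ on the $i$th part, and use $K_b\le\alpha b^{-d}$. This gives
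$$q_b(Z)\ge\int I_t\,d\nu_b-\alpha I_a-\frac{\alpha\operatorname{vol}\{q_b>\ell_a\}}{nb^d}.$$
By (10) and (19), $M_b\preceq q_b(Z)$. Inequality (17) now follows from (20) and
$$\int(q_b-q_a-f)_+\ge(1-\theta)q_b(Z)-f(Z).$$
Inequality (18) follows from $Y_{ab}\le\rho_a^{\rm sp}+f(Z)-\theta q_b(Z)$.

*Estimation.* For large $N$ we have $\varepsilon\le n'/n\le2\varepsilon$. Average (14)–(18) over $\tau$ uniform on $[\varepsilon^2n/n',2\varepsilon^2n/n']$, and keep the same symbols for the averaged quantities. This replaces $1_{S_t}(x)$ by $\sigma(n'f(Q(x,t)))$. It preserves the identity $\rho_h=\rho_h^{\rm de}+\rho_h^{\rm sp}$.

Condition on the training samples. For a fixed integer $j$, its probabilities under $\mathrm{Bin}(n',y)$, $\mathrm{Bin}(n'-1,y)$ and $\mathrm{Poisson}(n'y)$ differ by $O(n^{-1}\log^2n)$, uniformly in $y$. For $n'y\le2\log n$ this is Le Cam's Poisson approximation bound, and otherwise all three are $O(1/n)$. By (3) and Lemma 3(2), the biases of $\widehat M_a$ and $\widehat M_b$, before positive parts are taken, are at most $C\varepsilon V_a+o(n^{-1/3})$. The conditional bias of $\widehat Y_{ab}$ is at most $2\varepsilon^2\rho_a+o(n^{-1/3})$.

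These estimates are stable as functions of the held-out samples. To see this, suppose that $\gamma(j)=0$ for $j>J$. Adding or deleting a point $x$ affects at most $2^d(J+2)$ other summands, because $Q(x,t)$ splits into $2^d$ cubes within which all points count one another. The integral in $\widehat Y_{ab}$ changes by $O(1/n)$, because $\chi_{ab}q_a\le1/(na^d)$. Taking positive parts can only reduce the estimation error.

By McDiarmid's inequality [11], a stable statistic is within $n^{-1/3}$ of its mean except with probability $2\exp(-\Omega(n^{1/3}))$. There are $O(\log^2n)$ pairs $(a,b)$, and $n^{-1/3}=o(r_*)$ by Lemma 4. Apply this concentration to the estimates, to the remainders in (14)–(18), and to $\rho_h$ and $\widehat V_h$.

With the stated probability, (14)–(18) then hold for all pairs with $\widehat M,\widehat Y$ in place of $M,Y$, and with additive error $C_1\varepsilon(\rho_a+\rho_b+\widehat V_a)$. The proposition follows because
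$$B_{ab}=\max\{D-\widehat M_a+\theta\widehat M_b,\ D-\widehat Y_{ab}\},\qquad B_{ab}+W_{ab}=D+\theta\widehat M_b.\qquad∎$$

**Proof of Theorem 2.** Work on the event of Proposition 1. Require also that $\rho_h$, $\widehat V_h$ and $\|f_{N,h}-f\|$ be within $n^{-1/3}$ of their means for all $h\in\mathcal H$. The complement has probability $o(r_*^p)$, and the loss is at most $2$, so it can be ignored.

Let $s$ be as in Lemma 4. On this event,
$$\rho_s\le(1+C\sqrt\varepsilon)r_*,\qquad\varepsilon\widehat V_s\le C\sqrt\varepsilon\rho_s.$$
The triangle inequality gives
$$P_{ab}\le E_{ab}\le P_{ab}+2C_1\varepsilon\min\{\rho_a,\rho_b\}.$$
The first two inequalities of Proposition 1 therefore imply
$$B_s+W_s\le\rho_s^{\rm de}+\rho_s^{\rm sp}+4C_1\varepsilon\rho_s+3C_1\varepsilon\widehat V_s\le(1+C\sqrt\varepsilon)\rho_s.\tag{21}$$

Put $W_h^\circ=W_h-3C_1\varepsilon\widehat V_h$, so that $0\le W_h^\circ\le\widehat M_h$. The other two inequalities give
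$$\rho_h-\rho_s\le\begin{cases}B_h+2E_{sh},&h>s,\\B_s+W_h^\circ-W_s^\circ+3E_{hs},&h<s.\end{cases}$$
In the second case the term $3C_1\varepsilon\widehat V_h$ of $3E_{hs}$ turns $W_h^\circ$ into $W_h$. So every $h\in\mathcal H$ satisfies
$$(1-C\varepsilon)\rho_h\le(1+C\sqrt\varepsilon)\rho_s+\max\{B_s,B_h\}+(W_h-W_s)_+.$$
By (21), Lemma 2 applies conditionally on the data with $e=(1+C\sqrt\varepsilon)\rho_s$. It yields
$$(\mathbb E_\Theta\,\rho_H^p)^{1/p}\le(1+C\sqrt\varepsilon)\,c_p\,r_*.\tag{22}$$

It remains to undo the sample splitting. The estimate $f_{N,h}$ is the average of the KDEs built on all subsets of size $n$, so $\mathbb E\|f_{N,h}-f\|\le2r_h$. On our event, for all $h\in\mathcal H$,
$$\|f_{N,h}-f\|\le2\rho_h+o(r_*).\tag{23}$$

For the oracle we use a splitting estimate of Devroye & Lugosi [6, 7], whose proof we include. Fix $h>0$, let $R=\mathbb E\|f_{N,h}-f\|$, and let $q'_h$ be the held-out KDE. Apply the Marcinkiewicz–Zygmund inequality pointwise to $\lfloor N/n'\rfloor$ disjoint blocks of $n'$ samples. This gives
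$$\mathbb E\|q'_h-K_h*f\|\le C\varepsilon^{-1/2}\,\mathbb E\|f_{N,h}-K_h*f\|\le C\varepsilon^{-1/2}R.$$
We also have $\|K_h*f-f\|\le R$ and
$$n(q_h-f)=N(f_{N,h}-f)-n'(q'_h-f).$$
Hence $2r_h\le(1+C\sqrt\varepsilon)R$. Taking infima gives $2r_*\le(1+C\sqrt\varepsilon)R_N(f)$. Combining this with (22) and (23) proves the theorem, since $\sqrt\varepsilon=\alpha^{1/4}$ and $c_p<3$. ∎

## References

[1] A. Aamand, M. Aliakbarpour, J. Y. Chen, and S. Silwal. How fast can you find a good hypothesis? *COLT*, 2026. arXiv:2509.03734.

[2] O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019. Corrected version at arXiv:1902.05876.

[3] S.-O. Chan, I. Diakonikolas, R. Servedio, and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. *NIPS*, 2014.

[4] L. Devroye. Universal smoothing factor selection in density estimation: theory and practice. *Test*, 6:223–320, 1997.

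[5] L. Devroye and G. Lugosi. A universally acceptable smoothing factor for kernel density estimates. *Annals of Statistics*, 24:2499–2512, 1996.

[6] L. Devroye and G. Lugosi. Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes. *Annals of Statistics*, 25:2626–2637, 1997.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39:1608–1632, 2011.

[9] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

[10] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

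[12] C. J. Stone. An asymptotically optimal window selection rule for kernel density estimates. *Annals of Statistics*, 12:1285–1297, 1984.

[13] R. A. Vandermeulen and C. D. Scott. Robust kernel density estimation by scaling and projection in Hilbert space. *NIPS*, 2014.

[14] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774, 1985.
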